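\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\score}{\mathit{score}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\p}{\mathrm{P}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\fpt}{\mathrm{FPT}}
\newcommand{\wone}{\mathrm{W}[1]}

\title{Approximability of Bribery in Bucklin and Fallback Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ten of the sixteen standard bribery problems for Bucklin and fallback
voting are known to be NP-complete. We give tight or nearly tight bounds
on the approximability of all ten, in elections with $m$ candidates and
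$n$ voters. Without weights and prices, a constructive bribery of
$\opt+O(\sqrt{\opt\log m}+\log m)$ voters can be found in polynomial
time, and the square-root term is optimal up to a constant factor unless
$\p=\np$. These problems have a quasi-polynomial-time approximation
scheme, but no constant-factor polynomial-time approximation unless
$\fpt=\wone$. If $\p\neq\np$, the best polynomial-time ratio is
$(1+o(1))\ln m$ for unweighted priced Bucklin elections and for fallback
elections with weights, prices, or both, whereas weighted Bucklin
elections do not admit ratio $n^{1-\varepsilon}$. The two hard
destructive problems have fully polynomial-time approximation schemes.
\end{abstract}

\section{Introduction}

How much protection does computational hardness give to an election? For
\emph{bribery}, where an outside agent pays voters to change their
ballots, this question goes back to Faliszewski, Hemaspaandra, and
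Hemaspaandra~\cite{FHH09}. An NP-hardness proof answers it only in part,
because a briber may be content with a solution that is almost cheapest.
The approximability of bribery has therefore been studied as well,
starting with Brelsford et al.~\cite{BFH08} and Faliszewski~\cite{Fal08}.

Bucklin voting and fallback voting~\cite{BS09} are natural systems for
such a study, as they resist most types of electoral
control~\cite{EFRS15}. Faliszewski, Reisch, Rothe, and
Schend~\cite{FRRS15} classified their standard bribery problems. For both
systems, all four constructive variants and the weighted priced
destructive variant are NP-complete, and the other three variants are
in~P. Schlotter et al.~\cite{SFE17} treat shift bribery and support
bribery, and Knop et al.~\cite{KKM20} give exact algorithms for few
candidates. To our knowledge, the approximability of the ten NP-complete
problems has remained open. The closest result is due to Keller,
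Hassidim, and Hazon~\cite{KHH19}, whose randomized algorithm bribes
$\opt+\tilde O(\sqrt{\opt})$ voters under a broad family of scoring
rules. Bucklin and fallback voting are not scoring rules, and the
difference matters: a rival with an early majority cannot be beaten by
giving the preferred candidate more points on a later level.

We strengthen the ten NP-completeness results to tight or nearly tight
approximation bounds, listed with their assumptions in
Table~\ref{tab:overview}. The constructive problems turn out to differ
widely. With $m$ candidates and neither weights nor prices, we achieve
additive error $O(\sqrt{\opt\log m}+\log m)$ deterministically. This gives
a quasi-polynomial-time approximation scheme, although no constant ratio
is possible in polynomial time unless $\fpt=\wone$. If $\p\ne\np$, then
prices alone lead to the threshold $\ln m$ for both systems, while weights
alone separate them: the threshold is $\ln m$ for fallback voting and
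almost linear in the number of voters for Bucklin voting.

Our algorithms for unweighted elections rest on two observations. First,
a bribed Bucklin voter must still rank all candidates, so points taken
from one rival have to be given to another. We show that the resulting
constraints are nevertheless submodular. Second, after a fractional
bribery has been rounded, a constant fraction of all voters can help with
any given remaining shortfall, apart from exceptions that are cheap to
handle separately. A few more bribes then repair all shortfalls at once.

\section{Preliminaries}

\subsection{Bucklin and Fallback Voting}

An election $(C,V)$ has $m\ge2$ candidates and $n\geq 1$ voters. Voter $v$
has a nonnegative integer weight $w_v$, which is $1$ in an unweighted
election. We write $w(X)=\sum_{v\in X}w_v$, and likewise for other
vectors. Let $W=w(V)\ge1$ and $M=\lfloor W/2\rfloor+1$. A score of at
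least $M$ is a \emph{majority}.

A Bucklin vote ranks all candidates. A fallback vote ranks only a subset,
the candidates it approves. Let $\score^{j}(c)$ be the total weight of the
voters who rank $c$ in one of the first $j$ positions. In particular,
$\score^0(c)=0$ and $\score^{m+1}(c)=\score^m(c)$. The \emph{winning
level} is the least $\ell$ such that $\score^\ell(c)\ge M$ for some $c$,
and the winners are the candidates that maximize $\score^\ell$. A fallback
election may have no winning level, and then its winners are the
candidates that maximize $\score^m$.

\subsection{Background from Complexity Theory}

All algorithms are deterministic, and $\log$ is to base two. ETH is the
exponential time hypothesis. An FPTAS achieves ratio $1+\varepsilon$ in
time polynomial in the input length and $1/\varepsilon$. Our algorithms
use the following two results.

\begin{fact}[Wolsey~\cite{Wol82}]\label{fact:wolsey}
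Let $F$ be an integer-valued, nondecreasing, submodular function on the
subsets of a set $V$ whose elements have nonnegative costs. Suppose that
$F(\{v\})-F(\emptyset)\le d$ for all $v$, where $d\geq1$. With
polynomially many evaluations of $F$, the greedy algorithm finds a set $S$
with $F(S)=F(V)$ whose cost is at most $1+\ln d$ times the minimum.
\end{fact}

\begin{fact}[Chekuri and Quanrud~\cite{CQ19}]\label{fact:cip}
Programs $\min\{\pi\cdot x\mid Ax\ge b,\ x\in\{0,1\}^n\}$ with nonnegative
data and at most $r$ rows, $r\ge3$, can be approximated in polynomial time
within $\ln r+\ln\ln r+O(1)$.
\end{fact}

In \textsc{Set Cover} we are given $r$ subsets of a universe $U$ and want
to cover $U$ with as few of them as possible. We assume that $U$ is
nonempty and can be covered, since all other instances are solved by
inspection. Let $\deg(u)\geq1$ be the number of given sets containing $u$.
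A 2-CSP instance has a variable over a finite alphabet for each vertex of
a simple graph and a binary constraint for each edge. Deciding its
satisfiability is $\wone$-hard with the number of constraints as the
parameter, already on complete graphs, since it generalizes
\textsc{Clique}. Our lower bounds use the following results.

\begin{fact}[Dinur and Steurer~\cite{DS14}]\label{fact:sc}
For each $\varepsilon>0$, approximating \textsc{Set Cover} within
$(1-\varepsilon)\ln|U|$ is NP-hard.
\end{fact}

\begin{fact}[Petrank~\cite{Pet94}]\label{fact:3dm}
There is a constant $\gamma\in(0,1)$ for which the following is NP-hard.
Given disjoint $k$-element sets $U_1,U_2,U_3$ and triples from
$U_1\times U_2\times U_3$, distinguish instances with $k$ pairwise
disjoint triples from instances with at most $(1-\gamma)k$ pairwise
disjoint triples.
\end{fact}

\begin{fact}[Guruswami and Ren~{\cite[Section~3]{GR26}}]\label{fact:gr}
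Given a 2-CSP instance $\Gamma$ of size $s$ on a connected graph with
$\kappa\geq1$ edges, and an integer $h\ge\kappa$, one can construct in
time $s^{O(1)}2^{O(h\log h)}$ a \textsc{Set Cover} instance whose optimum
is at most $\kappa$ if $\Gamma$ is satisfiable and exceeds $h$
otherwise.\footnote{Lin and Zheng~\cite{LZ26} independently obtained
near-logarithmic parameterized inapproximability for \textsc{Set Cover}.}
\end{fact}

\begin{fact}[Karthik et al.~{\cite[Theorem~1.6]{KMPS24}}]\label{fact:eth}
Under ETH, satisfiability of 2-CSP instances on $3$-regular graphs with
$k$ vertices and alphabet size less than $2^k$ cannot be decided in time
$2^{o(k^2/\log k)}$.
\end{fact}

\section{Approximating Bribery in Bucklin and Fallback Voting}

\subsection{Definitions and Overview of Results}

For a voting system $\mathcal E$, we consider the following optimization
problem.

\begin{center}\small
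\begin{tabularx}{0.92\textwidth}{lX}
\toprule
\multicolumn{2}{c}{$\mathcal E$-\textsc{Constructive Weighted Priced
Bribery} ($\mathcal E$-CWB-\$)}\\
\midrule
\textbf{Given:}& A weighted election $(C,V)$, a nonnegative integer price
$\pi_v$ for each voter $v$, and a candidate $p\in C$.\\
\textbf{Task:}& Find a set $S\subseteq V$ and new votes for its members
that make $p$ the unique $\mathcal E$ winner, minimizing $\pi(S)$.\\
\bottomrule
\end{tabularx}
\end{center}

We use the abbreviations of~\cite{FRRS15}. The letter U in place of W
means unit weights, and omitting \$ means unit prices. The letter D in
place of C denotes the destructive variant, in which $p$ must not be the
unique winner. A set $S$ is \emph{successful} if suitable new votes exist,
and $\opt$ is the least cost of a successful set. Our algorithms always
output the new votes too. The members of $R=C\setminus\{p\}$ are the
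\emph{rivals}.

\begin{table}[ht]
\centering\small
\caption{Polynomial-time approximability. Entries are ratios unless marked
additive; $\varepsilon>0$ is arbitrary and $\eta>0$ is an absolute
constant. The bound marked $\dagger$ assumes $\fpt\ne\wone$ and a
computable rate in $o(\cdot)$. The other lower bounds assume $\p\ne\np$.}
\label{tab:overview}
\smallskip
\begin{tabular}{@{}llllll@{}}
\toprule
problem&system&achievable&reference&not achievable&reference\\
\midrule
CUB (additive)&both&$O(\sqrt{\opt\log m}+\log m)$&\ref{thm:additive}
 &$\eta\sqrt{\opt\ln m}$&\ref{thm:additive-hard}\\
CUB&both&$1+\varepsilon\ln m$&\ref{cor:qptas}
 &$o(\log m/\log\log m)^\dagger$&\ref{thm:param}\\
CUB-\$&both&$\ln m+2$&\ref{thm:priced}
 &$(1-\varepsilon)\ln m$&\ref{thm:log-hard}\\
CWB, CWB-\$&fallback&$\ln m+\ln\ln m+O(1)$&\ref{thm:fallback}
 &$(1-\varepsilon)\ln m$&\ref{thm:log-hard}\\
CWB&Bucklin&$n$&trivial&$n^{1-\varepsilon}$&\ref{thm:weighted-hard}\\
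CWB-\$&Bucklin&--&&any ratio&\ref{cor:strong}\\
DWB-\$&both&FPTAS&\ref{thm:fptas}&$1$&\cite{FRRS15}\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:overview} collects our results. For the polynomial-time
ratio of CUB, our bounds leave a gap of order $\log\log m$. We also show
that, on inputs of length $N$, every fixed ratio above $1$ is achievable
for CUB in time $N^{O(\log N)}$, and that under ETH this exponent is
optimal up to a factor of $O((\log\log N)^3)$
(Corollary~\ref{cor:qptas} and Theorem~\ref{thm:param}).

\subsection{Results for Unweighted Bribery}\label{sec:unweighted}

We begin by describing the successful sets. Consider integers
$1\le\ell\le m$ and $1\le T\le n$. In Bucklin voting, $(\ell,T)$ is a
\emph{target} if $T\ge M$ and $\ell\le m/2+1$. In fallback voting, it is a
target if $T\ge M$ or $\ell=m$. An election \emph{meets} the target if
$\score^\ell(p)\ge T$ and every rival $c$ satisfies
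\[
\score^{\ell-1}(c)\le M-1\qquad\text{and}\qquad\score^\ell(c)\le T-1.
\]

\begin{lemma}\label{lem:target}
Candidate $p$ is the unique winner of an unweighted election if and only
if the election meets some target.
\end{lemma}

\begin{proof}
From left to right: Let $\ell$ be the winning level, or $m$ if there is
none, and let $T=\score^\ell(p)$. In a Bucklin election, adding up the
scores on level $\ell-1$ gives $(\ell-1)n\le m(M-1)\le mn/2$, so
$\ell\le m/2+1$.

From right to left: If $T\ge M$, the winning level is at most $\ell$.
Before level $\ell$ only $p$ can have a majority, and on level $\ell$ it
is strictly ahead. If $T<M$, then $\ell=m$, no rival ever has a majority,
and $p$ has more approvals than any rival.
\end{proof}

Fix a target. For $c\in C$, partition $V$ into the set $A_c$ of voters who
rank $c$ before position $\ell$, the set $E_c$ of those who rank $c$ in
position $\ell$, and the set $B_c$ of all others. For $c\in R$, put
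\[
\alpha_c=M-1-\score^{\ell-1}(c),\qquad \beta_c=T-1-\score^\ell(c).
\]
These quantities refer to the original votes. We consider the following
conditions on a vector $x\in[0,1]^V$:
\begin{align}
&x(B_p)\ge T-\score^\ell(p),\label{c1}\\
&x(A_c)\ge-\alpha_c\quad\text{for all }c\in R,\label{c2}\\
&x(A_c\cup E_c)\ge-\beta_c\quad\text{for all }c\in R,\label{c3}\\
&x(E_p\cup B_p)+\sum_{c\in R}
 \min\{\alpha_c,\ x(E_c)+\beta_c,\ x(E_c\cup B_c)\}\ge0,\label{c4}\\
&x(B_p)+\sum_{c\in R}\min\{\beta_c,\ x(B_c)\}\ge0.\label{c5}
\end{align}
The \emph{conditions of the target} are \eqref{c1}--\eqref{c3} in fallback
voting and \eqref{c1}--\eqref{c5} in Bucklin voting. A set of voters
satisfies them if its characteristic vector does.

For a fixed set of voters, the first part of the next lemma is a form of
the manipulation criterion in~\cite[Lemma~3.3]{FRRS15}, which builds on
Xia et al.~\cite{XZP09}. We express it through net changes of scores,
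which makes every condition monotone in the set of voters.

\begin{lemma}\label{lem:char}
Let $S\subseteq V$ and let $(\ell,T)$ be a target.
\begin{enumerate}
\item The votes in $S$ can be changed so as to meet the target if and only
if $S$ satisfies its conditions.
\item In Bucklin voting, \eqref{c1}--\eqref{c4} already suffice if
$(m-\ell+1)(T-M)\ge n$.
\end{enumerate}
In both cases the new votes can be found in polynomial time.
\end{lemma}

\begin{proof}
Let $x$ be the characteristic vector of $S$, and let $k=|S|$.

From left to right: Let $y_c$ and $z_c$ be the changes of
$\score^{\ell-1}(c)$ and $\score^\ell(c)$. Since only votes in $S$ change,
every $c\in C$ satisfies
\[
y_c\ge-x(A_c),\qquad -x(A_c\cup E_c)\le z_c\le x(B_c),\qquad
y_c\le x(E_c)+z_c.
\]
The last inequality holds because $z_c-y_c$ is the change in the number of
votes with $c$ in position $\ell$. Meeting the target means that
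$z_p\ge T-\score^\ell(p)$ and that $y_c\le\alpha_c$ and $z_c\le\beta_c$
for all rivals. This gives \eqref{c1}--\eqref{c3}. Moreover, the left-hand
sides of \eqref{c4} and \eqref{c5} are at least $\sum_{c\in C}y_c$ and
$\sum_{c\in C}z_c$, respectively. In a Bucklin election both sums are
zero.

From right to left: In fallback voting, let the voters in $S$ approve only
$p$. Then \eqref{c1}--\eqref{c3} say precisely that the target is met. In
Bucklin voting, put $p$ first in all new votes. By \eqref{c1}, $p$ has at
least $T$ points on level $\ell$. If $\ell=1$, each rival has at most
$n-T<T$ points there and we are done. For $\ell\ge2$ and $c\in R$, define
\[
u'_c=\min\{x(A_c\cup E_c)+\beta_c,\ k\},\qquad
u_c=\min\{x(A_c)+\alpha_c,\ u'_c\}.
\]
By \eqref{c2} and \eqref{c3}, $0\le u_c\le u'_c\le k$. The target is met
if each rival $c$ occurs in the new votes at most $u_c$ times up to
position $\ell-1$ and at most $u'_c$ times up to position $\ell$.

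The terms for $c$ in \eqref{c4} and \eqref{c5} equal $u_c-x(A_c)$ and
$u'_c-x(A_c\cup E_c)$. We have $\sum_{c\in C}x(A_c)=(\ell-1)k$ and
$\sum_{c\in C}x(A_c\cup E_c)=\ell k$, so these two conditions read
\[
\sum_{c\in R}u_c\ge(\ell-2)k\qquad\text{and}\qquad
\sum_{c\in R}u'_c\ge(\ell-1)k.
\]
Choose integers $0\le f_c\le u_c$ with sum $(\ell-2)k$, and then integers
$f_c\le g_c\le u'_c$ with sum $(\ell-1)k$. Form a bipartite multigraph
between the rivals and the positions $2,\dots,m$. Rival $c$ sends $f_c$
edges to positions $2,\dots,\ell-1$, sends $g_c-f_c$ edges to position
$\ell$, and sends $k-g_c$ edges to later positions. The totals allow us to
give exactly $k$ edges to each position. By K\H{o}nig's theorem, this
$k$-regular multigraph splits into $k$ perfect matchings, which can be
found in polynomial time. They are the required votes.

For the second part, we may again assume $\ell\ge2$. Choose the $f_c$ as
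before, which does not need \eqref{c5}. Apply the same decomposition with
the other $k-f_c$ edges of $c$ going to positions $\ell,\dots,m$, and then
erase these positions from the new votes. Every rival now has at most
$M-1$ points on level $\ell-1$ and at most $T-1$ points on level $\ell$.
We fill position $\ell$ one vote at a time, preserving these bounds. The
current vote has $m-\ell+1$ unused rivals. If all of them had $T-1$ points
on level $\ell$, each would occupy position $\ell$ in at least $T-M$
votes. That requires at least $n$ votes, but position $\ell$ is filled in
at most $n-1$. So some unused rival can be placed there. Finally, fill the
later positions arbitrarily.
\end{proof}

\begin{theorem}\label{thm:priced}
In Bucklin and in fallback elections, CUB-\$ can be approximated within
$\ln m+2$ in polynomial time.
\end{theorem}

\begin{proof}
Fix a target. Write each of its inequalities as $\varphi(S)\ge0$, where
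$\varphi$ is the left-hand side minus the right-hand side. Nondecreasing
submodular functions are closed under sums and under taking the minimum
with a constant. The term for $c$ in \eqref{c4} can be written as
\[
\min\bigl\{\alpha_c,\ x(E_c)+\min\{\beta_c,x(B_c)\}\bigr\}.
\]
Hence every $\varphi$ is integer-valued, nondecreasing, and submodular,
and so is $F(S)=\sum_\varphi\min\{0,\varphi(S)\}$. The set $S$ satisfies
the conditions exactly if $F(S)=0$.

We bound $F(\{v\})-F(\emptyset)$. Condition \eqref{c1} contributes at most
one. Since $v$ lies in exactly one of $A_c,E_c,B_c$, each candidate $c$
accounts for at most one unit in \eqref{c2} and \eqref{c4} together, and
for at most one unit in \eqref{c3} and \eqref{c5} together. The total is
at most $2m+1$.

Apply Fact~\ref{fact:wolsey} to each of the at most $mn$ targets with
$F(V)=0$, and keep the cheapest set found. By Lemmas~\ref{lem:target}
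and~\ref{lem:char}, this set is successful and the ratio is at most
$1+\ln(2m+1)\le\ln m+2$.
\end{proof}

For unit prices we use the following rounding lemma. Its first phase is
Raghavan's derandomized rounding~\cite{Rag88}. Its second phase uses the
familiar fact that dense covering problems have small solutions, as with
dominating sets in tournaments~\cite{MV88} and with
lobbying~\cite{BCH14}.

\begin{lemma}\label{lem:round}
Let $\mathcal F$ be a nonempty family of subsets of $V$, let $1\le k\le n$
be an integer, and let $x\in[0,1]^V$ be rational with $x(V)\le k$. Put
\[
L=\lceil\log(|\mathcal F|+1)\rceil,\qquad
t=\bigl\lceil\sqrt{k/L}\,\bigr\rceil+1,\qquad \Delta=4tL.
\]
In polynomial time we can find $S\subseteq V$ with $|S|\le k+13\Delta$
such that every $X\in\mathcal F$ satisfies
\begin{enumerate}
\item[(a)] $|S\cap X|\ge x(X)-\Delta$, and
\item[(b)] $|S\cap X|\ge x(X)$ or $|X\setminus S|<n/4$.
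\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta=1/t\le1/2$, so that $\delta^2k\le L$ and $\delta\Delta=4L$.
Include each $v$ in $S$ independently with probability $x_v$, and consider
\[
\Phi=(1+\delta)^{|S|-k-\Delta}
 +\sum_{X\in\mathcal F}(1-\delta)^{|S\cap X|-\lfloor x(X)\rfloor+\Delta}.
\]
We have $e^{\delta/2}\le e^{\delta-\delta^2}\le1+\delta$ and
$e^{-\delta-\delta^2}\le1-\delta\le e^{-\delta}$. So the expectation of
the first term is at most
$e^{\delta k-(\delta-\delta^2)k-\delta\Delta/2}\le e^{-L}$, and that of
the term for $X$ is at most
$e^{-\delta x(X)+(\delta+\delta^2)x(X)-\delta\Delta}\le e^{-L}$. Thus
$\mathbb E\Phi<1$. Conditional expectations of $\Phi$ are sums of explicit
products of rationals. Fixing the voters one by one, we therefore find in
polynomial time a set $S$ with $\Phi<1$. Every term of $\Phi$ is then
below one, which gives $|S|\le k+\Delta$ and~(a).

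Call $X$ \emph{active} if it violates (b). Adding voters preserves (a) and
never activates a set. Let
\[
\Psi=\sum_{X\text{ active}}2^{\lceil x(X)\rceil-|S\cap X|}.
\]
By (a), $\Psi<2^{L+\Delta}$. Each active set contains at least $n/4$
voters outside $S$. By averaging, as long as there are active sets, some
voter outside $S$ lies in active sets that carry at least a quarter of
$\Psi$. Adding this voter reduces $\Psi$ to at most $7\Psi/8$. Since
$(7/8)^6<1/2$, we reach $\Psi<1$ after at most $6(L+\Delta)\le12\Delta$
steps, and then no set is active.
\end{proof}

Algorithm~\ref{alg:cub} shares with the method of Keller et
al.~\cite{KHH19} the plan of rounding a linear program and paying for the
error with extra bribes. Given a target, call a candidate $c$
\emph{special} if $c=p$, or $|E_c|\ge n/2$, or $m\le6$. The sets $E_c$ are
pairwise disjoint, so there are at most six special candidates.

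\begin{algorithm}[ht]
\small\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{an unweighted election $(C,V)$ and a candidate $p$}
\Output{a successful set $S$ with its new votes}
\BlankLine
\lIf{$p$ is the unique winner}{return $\emptyset$}
among all targets $(\ell,T)$ and all $x\in[0,1]^V$ satisfying their
conditions, choose a pair that minimizes $x(V)$\;\label{line:lp}
let $\mathcal F$ consist of $A_c$, $E_c$, $B_c$, $A_c\cup E_c$, and
$E_c\cup B_c$ for all $c\in C$\;
obtain $S$ and $\Delta$ from Lemma~\ref{lem:round} with
$k=\max\{1,\lceil x(V)\rceil\}$\;
\ForEach{special candidate $c$ and each of its five sets $X$}
 {add voters of $X$ to $S$ until $|S\cap X|\ge x(X)$\;}
add $\min\{\Delta,|B_p\setminus S|\}$ further voters of $B_p$ to $S$\;
let $T'=\min\{n,T+\Delta\}$\;
return $S$ with the votes given by Lemma~\ref{lem:char} for $(\ell,T')$\;
\caption{Additive approximation for Bucklin-CUB and fallback-CUB}
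\label{alg:cub}
\end{algorithm}

\begin{theorem}\label{thm:additive}
For CUB in Bucklin and in fallback elections, Algorithm~\ref{alg:cub} runs
in polynomial time and returns a successful set of at most
$\opt+O(\sqrt{\opt\log m}+\log m)$ voters.
\end{theorem}

\begin{proof}
Suppose $\opt\ge1$. With one auxiliary variable for each minimum in
\eqref{c4} and \eqref{c5}, line~\ref{line:lp} amounts to at most $mn$
linear programs. Lemmas~\ref{lem:target} and~\ref{lem:char} give
$k\le\opt$. By (a), the loop adds at most $30\Delta$ voters. Hence
$|S|\le k+44\Delta$, where $\Delta=O(\sqrt{k\log m}+\log m)$. The final
set $S$ still satisfies (a) and~(b).

Since $T\le T'\le n$, the pair $(\ell,T')$ is a target. Its conditions
have $\beta'_c=\beta_c+T'-T\ge\beta_c$ in place of $\beta_c$. We check
them for $S$.

\emph{Condition \eqref{c1}.} As $p$ is special and
$|B_p|=n-\score^\ell(p)$, we have
\[
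|S\cap B_p|\ge\min\{|B_p|,\ x(B_p)+\Delta\}\ge T'-\score^\ell(p).
\]

\emph{Condition \eqref{c2}.} If $|S\cap A_c|<-\alpha_c$, then
$|S\cap A_c|<x(A_c)$ and $|A_c\setminus S|\ge M$, contrary to~(b).

\emph{Condition \eqref{c3}.} Let $X=A_c\cup E_c$. If $T'=T+\Delta$, then
(a) gives $|S\cap X|\ge-\beta_c-\Delta=-\beta'_c$. If $T'=n$, then
$|S\cap X|<-\beta'_c$ would imply $|S\cap X|<x(X)$ and
$|X\setminus S|\ge n$, contrary to~(b).

This settles fallback voting. For Bucklin voting we compare \eqref{c4} and
\eqref{c5} term by term. Passing from $(x,T)$ to $(S,T')$ does not
decrease the term of any special candidate, including $p$. So let $c$ be a
rival that is not special.

\emph{Condition \eqref{c4}.} Let
$\mu=\min\{\alpha_c,x(E_c)+\beta_c,x(E_c\cup B_c)\}$. We show that all
three entries of the new minimum are at least $\mu$. The first is
unchanged. The second is $|S\cap E_c|+\beta'_c$. If $T'=T+\Delta$, it is
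at least $x(E_c)+\beta_c$ by (a). If $T'=n$, then the integer
$\beta'_c-\alpha_c=n-M-|E_c|$ exceeds $-1$, because $|E_c|<n/2$. So the
second entry is at least $\alpha_c$. The third entry is $|S\cap X|$ with
$X=E_c\cup B_c$. If it were below $\mu$, we would have $|S\cap X|<x(X)$
and
\[
|X\setminus S|>n-|A_c|-\alpha_c=n-M+1\ge n/2,
\]
contrary to~(b).

\emph{Condition \eqref{c5}.} For $m\le6$ all candidates are special and we
are done. For $m\ge7$, the bound $\ell\le m/2+1$ gives $m-\ell+1\ge4$. If
$T'-M\ge n/4$, the second part of Lemma~\ref{lem:char} makes \eqref{c5}
unnecessary. Otherwise $T<M+n/4$. Let $\mu=\min\{\beta_c,x(B_c)\}$.
Certainly $\beta'_c\ge\mu$. If $|S\cap B_c|<\mu$, then
$|S\cap B_c|<x(B_c)$ and
\[
|B_c\setminus S|>n-\score^\ell(c)-\beta_c=n-T+1>n/4,
\]
contrary to (b). Thus no term of \eqref{c5} decreases.

In all cases Lemma~\ref{lem:char} supplies votes that meet $(\ell,T')$,
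and $p$ is the unique winner by Lemma~\ref{lem:target}.
\end{proof}

\begin{corollary}\label{cor:qptas}
Let $0<\varepsilon\le1$. In Bucklin and in fallback elections, CUB can be
approximated within $1+\varepsilon$ in time
$n^{O(\varepsilon^{-2}\log m)}m^{O(1)}$. For fixed $\varepsilon$, it can
be approximated within $1+\varepsilon\ln m$ in polynomial time.
\end{corollary}

\begin{proof}
Test all sets of at most $K$ voters with Lemmas~\ref{lem:target}
and~\ref{lem:char}. This finds an optimal solution or shows that $\opt>K$.
In the latter case Algorithm~\ref{alg:cub} has ratio
$1+O(\sqrt{(\ln m)/K}+(\ln m)/K)$. For the first claim, let $K$ be a large
enough constant multiple of $\varepsilon^{-2}\ln m$. For the second, let
$K$ be a large enough constant.
\end{proof}

\subsection{Results for Weighted Bribery}

A bribed fallback voter need not support any rival, so weighted fallback
bribery is a covering problem. Bui et al.~\cite{BCLN25} use covering
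integer programs in a similar way for control in approval voting.

\begin{theorem}\label{thm:fallback}
Fallback-CWB-\$, and hence fallback-CWB, can be approximated within
$\ln m+\ln\ln m+O(1)$ in polynomial time.
\end{theorem}

\begin{proof}
As in Lemma~\ref{lem:target}, $p$ is the unique winner exactly if there is
an $\ell\in\{1,\dots,m+1\}$ such that no rival has a majority on level
$\ell-1$, $p$ is strictly ahead on level $\ell$, and, if $\ell\le m$, $p$
has a majority on level $\ell$. Approving only $p$ maximizes all scores of
$p$ and minimizes all other scores. With $A_c,E_c,B_c$ defined as in
Section~\ref{sec:unweighted}, a set $S$ is therefore successful exactly
if, for some $\ell$,
\begin{align*}
w(S\cap A_c)&\ge\score^{\ell-1}(c)-M+1&&\text{for }c\in R,\\
w(S\cap B_p)+w(S\cap(A_c\cup E_c))&\ge\score^\ell(c)-\score^\ell(p)+1
 &&\text{for }c\in R,\\
w(S\cap B_p)&\ge M-\score^\ell(p)&&\text{if }\ell\le m.
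\end{align*}
Delete the rows whose right-hand side is not positive. Apply
Fact~\ref{fact:cip} with $r=2m$ to each $\ell$ for which $S=V$ is
feasible, and return the cheapest solution.
\end{proof}

For destructive bribery we combine the grouping of voters
in~\cite[Theorem~4.5]{FRRS15} with the scaling of prices that
Faliszewski~\cite{Fal08} used for plurality voting.

\begin{theorem}\label{thm:fptas}
In Bucklin and in fallback elections, DWB-\$ has an FPTAS.
\end{theorem}

\begin{proof}
Candidate $p$ fails to be the unique winner exactly if there are a rival
$c$ and a level $\ell$ with
\[
\score^{\ell-1}(p)<M,\qquad \score^\ell(c)\ge\score^\ell(p),\qquad
\score^\ell(c)\ge M\ \text{ if }\ell\le m.
\]
Here $\ell\le m$ in Bucklin voting and $\ell\le m+1$ in fallback voting.
Try all pairs $(c,\ell)$. A best new vote ranks $c$ first and $p$ last in
Bucklin voting, and approves only $c$ in fallback voting. Bribing $v$ in
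this way changes each of the three scores above by $0$ or by $w_v$, in the
briber's favor. Group the voters into at most eight classes according to
which scores change. The displayed inequalities depend only on the bribed
weight in each class, and they do so monotonically.

We detect $\opt=0$ by bribing all voters of price zero. Otherwise try each
positive price $P$ as the largest price paid in an optimal set $S^*$.
Exclude voters of higher price, and put
$\pi'_v=\lfloor n\pi_v/(\varepsilon P)\rfloor$. For each class and each
integer $0\leq b\le n^2/\varepsilon$, the knapsack dynamic program finds a
heaviest subset of the class of $\pi'$-cost at most $b$. Test all unions
of one such subset per class, and keep the cheapest successful union.
This takes time polynomial in the input length and $1/\varepsilon$.

For the correct $c,\ell,P$, take as bounds $b$ the $\pi'$-costs of $S^*$
within the classes. The resulting union $S$ is successful, and
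\[
\pi(S)\le\frac{\varepsilon P}{n}\bigl(\pi'(S^*)+n\bigr)
\le\opt+\varepsilon P\le(1+\varepsilon)\opt.\qedhere
\]
\end{proof}

\section{Inapproximability of Bribery in Bucklin and Fallback Voting}

\subsection{Definition of the Basic Election}

Most of our reductions use the following election. Suppose we are given
voters $V$ that split into parts $V_1,V_2$ of weight $W/2$ each, and sets
$X_1,\dots,X_q\subseteq V$, which we call \emph{tests}. The $m=3q+1$
candidates are $p$ and, for $1\le j\le q$, the candidates $c_j$,
$d_{j,1}$, and $d_{j,2}$. In position $j\le q$, a voter $v\in V_i$ ranks
$c_j$ if $v\in X_j$ and ranks $d_{j,i}$ otherwise. Position $q+1$ holds
$p$, and the remaining candidates follow in any order. In the fallback
version, everybody approves all candidates. A set $S$ \emph{passes} the
test $X_j$ if $w(X_j\setminus S)\le W/2$.

\begin{lemma}\label{lem:basic}
For constructive bribery under either system, every set that passes all
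tests is successful. Every successful set $S$ with $w(S)\le W/2$ passes
all tests.
\end{lemma}

\begin{proof}
Suppose that $S$ passes all tests. Let each voter in $S\cap V_i$ cast a
complete ranking that begins with $d_{1,i}>\dots>d_{q,i}>p$. On level
$q+1$, every rival has at most $W/2$ points and $p$ has $W$ points, so $p$
wins alone. Now suppose that $w(S)\le W/2$ and that $S$ fails $X_j$.
Whatever the new votes are, $c_j$ has a majority on level $q$ and $p$ does
not. So $p$ does not win.
\end{proof}

\subsection{Results for Unweighted, Unpriced Bribery}

We first show that the square-root term in Theorem~\ref{thm:additive} is
needed. The idea of amplifying a constant gap with sign vectors comes from
the work of Charikar, Newman, and Nikolov~\cite{CNN11} on discrepancy. We
construct the vectors with Berger's fourth moment method~\cite{Ber97}.

\begin{lemma}\label{lem:signs}
Let $k\ge2$ and $t=\lfloor\log k\rfloor$. In time polynomial in $k$ we can
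construct a set $\Sigma\subseteq\{-1,1\}^k$ with $|\Sigma|\le16k^5$ such
that, for every $y\in\mathbb Z^k$ with at least $\nu$ nonzero entries,
some $\sigma\in\Sigma$ satisfies $\sigma\cdot y\ge\nu\sqrt{t/(6k)}$.
\end{lemma}

\begin{proof}
Take a field of order $2^s$ with $k\le2^s<2k$. Evaluate a uniformly random
polynomial of degree at most three at $k$ distinct points, and turn the
first bit of each value into a sign. This gives four-wise independent
uniform signs $\tau_1,\dots,\tau_k$ from a sample space of size at most
$16k^4$. Split the coordinates into $t$ blocks of size at most $2k/t$. Let
$\Sigma$ contain every vector obtained from a sample $\tau$ by negating
any collection of blocks. Then $|\Sigma|\le2^t\cdot16k^4\le16k^5$.

For a block $J$ with $\nu_J$ nonzero entries of $y$, let
$Y_J=\sum_{u\in J}\tau_uy_u$. Four-wise independence gives
$\mathbb EY_J^2=\sum_{u\in J}y_u^2\ge\nu_J$ and
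$\mathbb EY_J^4\le3(\mathbb EY_J^2)^2$. H\"older's inequality
$\mathbb EY_J^2\le(\mathbb E|Y_J|)^{2/3}(\mathbb EY_J^4)^{1/3}$ and the
bound $\nu_J\le2k/t$ now yield
\[
\mathbb E|Y_J|\ge\sqrt{\nu_J/3}\ge\nu_J\sqrt{t/(6k)}.
\]
So some sample has $\sum_J|Y_J|\ge\nu\sqrt{t/(6k)}$. Negate its blocks
with $Y_J<0$.
\end{proof}

\begin{theorem}\label{thm:additive-hard}
There is an $\eta>0$ such that the following holds for both systems and
every constant $a$. Unless $\p=\np$, no polynomial-time algorithm for CUB
always finds a successful set of size at most
$\opt+\eta\sqrt{\opt\ln m}+a\ln m$.
\end{theorem}

\begin{proof}
Take an instance from Fact~\ref{fact:3dm}. We may assume that $k$ is large
and that every element occurs in a triple. List every triple twice, which
gives $r\ge2k$ triples. We create one voter per triple and $r$ further
voters, called \emph{fillers}, so $W/2=r$. Identify each $U_i$ with the
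coordinates in Lemma~\ref{lem:signs}. The tests are as follows.
\begin{enumerate}
\item Two tests each consist of all triple voters and $k$ fillers. They
have no filler in common. Passing such a test means containing at least
$k$ of its voters.
\item For $i\in\{1,2,3\}$ and $\sigma\in\Sigma$, let
$Q=\{u\in U_i\mid\sigma_u=-1\}$. One test consists of the voters whose
triples meet $Q$, together with enough fillers to bring its size to
$r+|Q|$. This is possible because between $|Q|$ and $r$ triples meet $Q$.
Passing this test means containing at least $|Q|$ of its voters.
\end{enumerate}
The basic election has $m\le144k^5+7$ candidates, so $\ln m\le12t$, where
$t=\lfloor\log k\rfloor$. Put $D=\gamma\sqrt{kt}/100\le\gamma k/100$.

If there are $k$ disjoint triples, their voters pass all tests, so
$\opt\le k$.

Now suppose that at most $(1-\gamma)k$ triples are pairwise disjoint, and
assume for a contradiction that $S$ is successful with $|S|\le k+D$. As
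$|S|\le r$, the set $S$ passes all tests. Let it consist of a set $Z$ of
triple voters and of $f$ fillers. The first two tests give $2|Z|+f\ge2k$.
Together with $|Z|+f\le k+D$, this implies $f\le2D$.

For an element $u$, let $y_u+1$ be the number of triples in $Z$ that
contain $u$. Let $\nu$ be the number of elements with $y_u=-1$. Then
$\sum_u\max\{y_u,0\}=3|Z|-3k+\nu$, and deleting at most this many triples
makes $Z$ pairwise disjoint. Hence
\[
(1-\gamma)k\ge3k-2|Z|-\nu\ge k-2D-\nu,
\]
so $\nu\ge\gamma k/2$. Some $U_i$ thus contains at least $\gamma k/6$
elements with $y_u\ne0$. Lemma~\ref{lem:signs} gives a $\sigma\in\Sigma$
with
\[
\sum_{u\in U_i}\sigma_uy_u\ge\frac{\gamma\sqrt{kt}}{6\sqrt6}>5D.
\]
On the other hand, $y(U_i)=|Z|-k\le D$. Each triple meets $U_i$ exactly
once, so the test for $i$ and $\sigma$ gives $y(Q)\ge-f\ge-2D$. The sum
above equals $y(U_i)-2y(Q)\le5D$, a contradiction. Hence $\opt>k+D$.

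For $\eta=\gamma/800$ and large $k$ we have
$\eta\sqrt{k\ln m}+a\ln m\le D$, so an algorithm as in the statement would
distinguish the two cases.
\end{proof}

Next we consider small optima. A test that is not passed already contains
most of the voters, so we cannot prevent the briber from using fillers.
We can, however, make any $h$ of them useless, at a cost exponential
in~$h$.

\begin{lemma}\label{lem:small}
Given a \textsc{Set Cover} instance of size $s$ with optimum $\tau$, and
an integer $h\ge1$, we can construct in time $2^{O(h)}s^{O(1)}$ a CUB
instance with $m\ge h$ candidates for which, under both systems,
$\min\{\tau,h+1\}\le\opt\le\tau$.
\end{lemma}

\begin{proof}
Duplicating a set if necessary, assume that the number $r$ of sets is
even. Create one voter per set and $4h$ groups of $r$ fillers each, so
$n=(4h+1)r$ is even. For each $u\in U$ and each collection $I$ of $h$
groups, create a test $X_{u,I}$ of size $n/2+1$. It consists of the voters
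whose sets contain $u$, and of fillers from groups outside $I$. There are
$3hr\ge n/2$ such fillers, which suffices. The number of tests is
$|U|\binom{4h}{h}$, which lies between $h$ and $16^h|U|$. Passing a test
means intersecting it.

The voters of a cover pass all tests, so $\opt\le\tau$. Let $S$ be
successful with $|S|\le h\le n/2$. Choose $I$ to include every group that
meets $S$. By Lemma~\ref{lem:basic}, $S$ intersects $X_{u,I}$ for every
$u$, and it can do so only in a set voter. Thus $\tau\le|S|$.
\end{proof}

\begin{theorem}\label{thm:param}
The following hold for CUB in Bucklin and in fallback elections.
\begin{enumerate}
\item Let $f$ and $g$ be computable, nondecreasing functions with positive
integer values, and let $g$ be unbounded. Unless $\fpt=\wone$, no
polynomial-time algorithm finds, whenever $m\ge16$, a successful set of
size at most
\[
\frac{f(\opt)}{g(m)}\cdot\frac{\log m}{\log\log m}.
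\]
In particular, no constant ratio is then achievable in polynomial time.
\item Under ETH, no constant ratio is achievable in time
$N^{o(\log N/(\log\log N)^3)}$, where $N$ is the input length.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Gamma$ be a 2-CSP instance of size $s$ with $\kappa$ constraints on
a connected graph, and let $h\ge\kappa$. Fact~\ref{fact:gr} and
Lemma~\ref{lem:small} produce, in time $s^{O(1)}2^{O(h\log h)}$, an
election with $m\ge h$. It has $\opt\le\kappa$ if $\Gamma$ is satisfiable
and $\opt>h$ otherwise.

For the first claim, assume $s\geq16$ and take
$h=\lfloor\log s/\log\log s\rfloor$. The construction then takes
polynomial time, so there is a constant $a$ with
$\log m/\log\log m\le ah$ whenever $h\ge\max\{\kappa,16\}$. If
$h\ge\max\{\kappa,16\}$ and $g(h)\ge af(\kappa)$, the supposed algorithm
returns at most $h$ voters exactly if $\Gamma$ is satisfiable. In all
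other cases, $s$ is bounded by a computable function of $\kappa$, and we
solve $\Gamma$ by brute force. This implies $\fpt=\wone$. Constant ratios
are covered by taking $f$ linear and
$g(m)=\lfloor\log m/\log\log m\rfloor$ for $m\geq16$.

For the second claim, let $\rho\geq1$ be the ratio. Take an instance from
Fact~\ref{fact:eth}, and apply the construction to each connected
component with $h=\lceil3\rho k/2\rceil$. A component has at most $3k/2$
constraints and size $2^{O(k)}$. Its election is built in time
$2^{O(k\log k)}$, and a $\rho$-approximation decides whether the component
is satisfiable. With $\log N=O(k\log k)$, the stated running time is
$2^{o(k^2/\log k)}$, contrary to Fact~\ref{fact:eth}.
\end{proof}

\subsection{Results for Priced and Weighted Bribery}

Prices and weights let us make fillers unattractive directly.

\begin{theorem}\label{thm:log-hard}
Let $\varepsilon>0$. Unless $\p=\np$, neither CUB-\$ nor CWB can be
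approximated within $(1-\varepsilon)\ln m$ in polynomial time, in Bucklin
or in fallback elections. This holds even for two distinct positive
prices, or two distinct positive weights, given in unary.
\end{theorem}

\begin{proof}
Given a \textsc{Set Cover} instance, create one voter for each of its $r$
sets. For each $u\in U$ there is one test, consisting of the voters whose
sets contain $u$ and of some fillers.
\begin{enumerate}
\item For CUB-\$, set voters have price $1$, and there are $r$ fillers of
price $r+1$. The test for $u$ contains $r+1-\deg(u)$ fillers. It has size
$W/2+1$.
\item For CWB, set voters have weight $r+1$, and there are $r(r+1)$
fillers of weight $1$. The test for $u$ contains $(r+1)(r+1-\deg(u))$
fillers. It has weight $W/2+r+1$.
\end{enumerate}
In both cases the set voters have total weight $W/2$, and the voters of a
cover pass all tests. So $\opt$ is at most the size of a smallest cover.

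Conversely, a successful set of cost at most $r$ has weight at most $W/2$,
so it passes all tests. Fillers of total cost at most $r$ cannot pass a
test by themselves. Hence its set voters form a cover. If a successful set
costs more than $r$, we take all $r$ sets as a cover. Either way we obtain
a cover whose size is at most the cost of the bribery. Since $m=3|U|+1$,
we have $(1-\varepsilon)\ln m\le(1-\varepsilon/2)\ln|U|$ for large $|U|$,
and Fact~\ref{fact:sc} applies.
\end{proof}

In weighted Bucklin elections the briber also has to pack the weights of
the bribed voters into the room that the rivals have left. The next
reduction keeps this packing problem hard even if many additional voters
are bribed. For comparison, ratio $n$ is trivial for CWB: bribe everybody,
unless $p$ already wins alone.

\begin{theorem}\label{thm:weighted-hard}
Fix $\varepsilon\in(0,1)$ and a positive integer $a$. Unless $\p=\np$,
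Bucklin-CWB cannot be approximated in polynomial time within
$n^{1-\varepsilon}$ or within $m^a$, even if the weights are given in
unary.
\end{theorem}

\begin{proof}
We reduce from \textsc{3-Partition}, which is strongly
NP-complete~\cite{GJ79}. We are given integers $a_1,\dots,a_{3q}$ in
unary, with $K/4<a_i<K/2$ and sum $qK$, and ask whether they can be split
into $q$ groups of sum $K$ each. We may assume $q\ge5$. Let $J=3qK+1$, and
let $\Lambda$ be a positive integer to be fixed below.

The $m=2q-3$ candidates are $p$, $b_1,\dots,b_q$, and $d_1,\dots,d_{q-4}$.
Form a list in which equal entries are consecutive, with these
multiplicities:
\begin{center}
\begin{tabular}{@{}lccc@{}}
\toprule
candidate&each $b_j$&$d_1$&each $d_j$ with $j\ge2$\\
\midrule
multiplicity&$(2q-1)K$&$q-2$&$qK$\\
\bottomrule
\end{tabular}
\end{center}
The list has length $q(2q-1)K+q-2+(q-5)qK=(q-2)J$. Deal it cyclically to
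$J$ votes. No multiplicity exceeds $J$, so each vote receives $q-2$
distinct candidates. It ranks these first, then $p$, and then the others.
The election has $\Lambda$ \emph{light} voters of weight $1$ for each of
these $J$ votes. For each $i$, it also has one \emph{heavy} voter of
weight $\Lambda a_i$ with an arbitrary vote. Thus
\[
W/2=\Lambda(2qK+\tfrac12)\qquad\text{and}\qquad
n=\Lambda J+3q\le2\Lambda J.
\]

Suppose a partition exists. If $a_i$ belongs to group $j$, let heavy voter
$i$ cast a vote that begins with $p>d_1>\dots>d_{q-4}>b_j$. On level
$q-2$, every candidate has at most $2qK\Lambda$ points, which is not a
majority. On level $q-1$, candidate $p$ has $W$ points and every rival has
at most $3qK\Lambda<W$. Hence $\opt\le3q$.

Suppose no partition exists. Consider any bribery that changes fewer than
$\Lambda/2$ light voters and any number of heavy voters. Only $q-3$
candidates lie outside $\{b_1,\dots,b_q\}$, so every heavy voter $i$ ranks
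some $b_j$ among the first $q-2$ positions. Assign $a_i$ to one such $j$.
Since no partition exists, some $j$ receives a sum of at least $K+1$. On
level $q-2$, this $b_j$ has more than
\[
\Lambda(2q-1)K-\Lambda/2+\Lambda(K+1)=W/2
\]
points, whereas $p$ has fewer than $\Lambda qK+\Lambda/2<W/2$. So $p$ does
not win, and $\opt\ge\Lambda/2$.

With $\Lambda=(13qJ)^{\lceil1/\varepsilon\rceil}$ we get
$3qn^{1-\varepsilon}\le6qJ\Lambda^{1-\varepsilon}<\Lambda/2$. With
$\Lambda=7qm^a$ we get $3qm^a<\Lambda/2$. In either case the election has
polynomial size, and the respective approximation would decide
\textsc{3-Partition}.
\end{proof}

The construction also applies to constructive coalitional weighted
manipulation (CCWM), where the set of voters who may choose their votes is
part of the input. Bucklin-CCWM was shown to be NP-complete for binary
weights in~\cite[Theorem~3.7]{FRRS15}, which already implies the second
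statement below when weights are given in binary.

\begin{corollary}\label{cor:strong}
Bucklin-CCWM is strongly NP-complete. Unless $\p=\np$, Bucklin-CWB-\$ has
no polynomial-time approximation with any finite ratio, even for unary
weights and prices in $\{0,1\}$.
\end{corollary}

\begin{proof}
Take $\Lambda=1$ above. The set of heavy voters is successful exactly if a
partition exists. For the first claim, make them the manipulators;
membership in NP is clear. For the second, give them price $0$ and give
the light voters price $1$. Then $\opt=0$ exactly if a partition exists.
\end{proof}

\end{document}
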